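\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{property}[thm]{Property}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\unsat}{\operatorname{unsat}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Approximability of the Metric Multiple Stack TSP:\\ an $O(n^{1/4})$ Ratio and Hardness on Two Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiple Stack TSP, $n$ orders are picked up in one city, loaded into $k$ LIFO stacks, and delivered in a second city. For symmetric metric distances we give an $O(1+\sqrt n/k)$-approximation, and deduce an $O(n^{1/4})$-approximation for every $k$. We then prove lower bounds that hold even when each city is a straight line. For some $\delta>0$ and every large integer constant $t$, ratio $t^\delta$ is $\mathbf{NP}$-hard both with $t$ stacks and with $\lfloor\sqrt n/t\rfloor$ stacks. Unless $\mathbf P=\mathbf{NP}$, no constant ratio exists for any polynomial-time computable $k(n)$ that tends to infinity and is $o(\sqrt n)$. When $k$ is part of the input, ratio $2^{\log^{1-\varepsilon}n}$ is impossible for every fixed $\varepsilon\in(0,1)$, unless $\mathbf{NP}$ has quasi-polynomial time algorithms.
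\end{abstract}

\section{Introduction}

Petersen and Madsen~\cite{PM} proposed the \emph{multiple Stack Traveling Salesman Problem}, STSP, as a model of container transport. A vehicle collects $n$ orders in a first city and loads them into a container with $k$ rows. The container travels untouched to a second city, where another vehicle delivers the orders. A row opens at one end only, so the goods it holds leave in the reverse of their loading order.

Formally, an instance consists of $k$ and of two distances $d^A,d^B$ on $\{0,\dots,n\}$ with values in $\mathbb N$, where $0$ is the depot. A solution consists of a pickup tour $T^A$, a delivery tour $T^B$, and a partition of the orders $1,\dots,n$ into $k$ stacks, such that the two tours visit each stack in opposite orders. Its value is $d^A(T^A)+d^B(T^B)$, and $OPT$ denotes the minimum value. In Min$\Delta$STSP, both distances are symmetric and satisfy the triangle inequality. In its special case LineSTSP, every vertex $i$ has integer coordinates $a_i,b_i$, and
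\[
d^A(i,i')=|a_i-a_{i'}|,\qquad d^B(i,i')=|b_i-b_{i'}| .
\]

Toulouse~\cite{T} left the approximability of Min$\Delta$STSP open. We show that it is governed by the quantity $\min\{k,\sqrt n/k\}$, and that the difficulty is already present on two lines.

\begin{thm}\label{main}
\begin{enumerate}
\item Min$\Delta$STSP is approximable within
\[
\min\Bigl\{\frac{3k}2,\ \frac{6\sqrt n}{k}+\frac{15}2\Bigr\}\ \le\ 3n^{1/4}+\frac{15}2 .
\]
\end{enumerate}
Moreover, there are constants $\delta>0$ and $t_0$ with the following property. Let $k(n)$ be computable in time polynomial in $n$, let $t(n)=\min\{k(n),\sqrt n/k(n)\}$, and restrict LineSTSP to instances with $n$ orders and $k(n)$ stacks.
\begin{enumerate}\setcounter{enumi}{1}
\item If $t\ge t_0$ is a constant and $t(n)\ge t$ for all large $n$, then approximation within $t^\delta$ is $\mathbf{NP}$-hard.
\item If $t(n)\ge t_0$ for all large $n$ and $0<\varepsilon<1$, then no polynomial-time algorithm achieves ratio $\min\{t(n)^\delta,2^{\log^{1-\varepsilon}n}\}$, unless $\mathbf{NP}\subseteq\mathbf{DTIME}(2^{\operatorname{polylog} n})$.
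\end{enumerate}
\end{thm}

Thus the problem is in $\mathbf{APX}$ when $k=O(1)$ or $k=\Omega(\sqrt n)$. Unless $\mathbf P=\mathbf{NP}$, it is not in $\mathbf{APX}$ when $k\to\infty$ and $k=o(\sqrt n)$. The lower bounds extend to all metrics that include lines, such as Euclidean planes, trees and planar networks. Our $\delta$ is small and our $t_0$ is large, so the lower bounds say nothing about two or three stacks.

Throughout, stacks have unlimited capacity and several orders may share a location. Remark~\ref{rem} removes both conventions. Logarithms are in base $2$, and Cartesian products are ordered lexicographically.

\section{Preliminaries}

With one stack, STSP is the TSP for $d^A+d^B$. With $n$ stacks, it splits into two independent TSPs. On two lines, the first case has an approximation scheme~\cite{Ar} and the second is trivial. See~\cite{TWC} for the complexity of the packing and routing subproblems, and~\cite{T,AT} for the maximization and bivalued versions.

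For Min$\Delta$STSP, Alfandari and Toulouse~\cite{AT} obtain ratio $3k/2$. Ratio $O(\sqrt n)$ follows from a lemma of Zhao and Xiao~\cite[Lemma~3]{ZXa}, who merge two tours by the Erd\H os--Szekeres theorem~\cite{ES}; see also~\cite{GHNR}. The lower bounds of~\cite{T,AT} are inherited from the TSP, and so give nothing on lines. Strong lower bounds are known for two neighbouring problems: the TSP with prescribed precedence constraints~\cite{CMRS} and, under the Exponential Time Hypothesis, non-preemptive dial-a-ride~\cite{ZXb}. We use neither result.

Since distances are symmetric, we always read the delivery tour backwards. Consider two closed walks from the depots, with each order \emph{served} at one visit to its location in each walk. A \emph{chain} is a sequence of orders along which both service times are nondecreasing.

\begin{property}\label{walks}
$OPT$ is the least total length of two such walks for which the orders can be partitioned into $k$ chains.
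\end{property}
\begin{proof}
The stacks of a solution are chains. Conversely, sort the orders by service time in each walk, break ties by chain index and then by rank in the chain, and shortcut.
\end{proof}

The lower bounds need some vocabulary. A matching between two linearly ordered sets is \emph{increasing} if it is the graph of a strictly increasing partial map. A bipartite multigraph with ordered sides is \emph{$Q$-monotone}~\cite{DW,DSW} if its edges are partitioned into $Q$ increasing matchings. Our constructions always output the orders and the partition.

A \emph{game} is a bipartite multigraph with a finite label set at each vertex and a relation on each edge. Its \emph{value} is the largest fraction of edges that a labelling satisfies. In a \emph{projection game}, each relation is a function from left labels to right labels. The $r$th \emph{power} of a game has $r$-tuples as vertices, edges and labels, and an edge is satisfied when all its coordinates are.

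A \emph{CSP} of arity $a$ is a list of constraints, each reading between $1$ and $a$ Boolean variables. Its size is its number of constraints. Its variables are divided into \emph{inputs} and \emph{auxiliary variables}. For an assignment $z$ of the inputs, $\unsat(\Phi|z)$ is the least fraction of constraints of $\Phi$ violated by an extension of $z$.

\begin{thm}[Known results]\label{known}
\begin{enumerate}
\item \emph{PCP theorem~\cite{AS,ALMSS}.} 3SAT reduces in polynomial time to CSPs of arity $3$ without inputs. Satisfiable formulas give $\unsat=0$, and the others give $\unsat=\Omega(1)$.
\item \emph{Assignment testers~\cite{BGHSV,DR}.} For every $\varepsilon>0$, a Boolean circuit can be turned in polynomial time into a CSP $\Phi$ of arity $O(1)$ with the same inputs. If $z$ is accepted, then $\unsat(\Phi|z)=0$. If $z$ has relative Hamming distance at least $\varepsilon$ from every accepted string, then $\unsat(\Phi|z)=\Omega(1)$.
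\item \emph{Parallel repetition~\cite{R}.} For all $\varepsilon>0$ and $s$, there is $\kappa>0$ such that the $r$th power of a game with at most $s$ labels per vertex and value at most $1-\varepsilon$ has value at most $2^{-\kappa r}$.
\item \emph{H\aa stad's reduction (\cite[proof of Theorem~5.4]{H}; see also~\cite[Chapter~22]{AB}).} For every $\eta>0$, there is $\varepsilon>0$ with the following property. Given a projection game with $O(1)$ labels per vertex, one can attach in polynomial time $O(1)$ variables to each vertex, and the same number $O(1)$ of equations $u+v+w=b$ over $\F_2$ to each edge, on the variables of its endpoints. If the game has value $1$, a fraction $1-\eta$ of the equations can be satisfied. If it has value at most $\varepsilon$, at most $3/4$ of them can.
\item \emph{Monotone expanders~\cite{BY}; see also~\cite{DW}.} There are constants $d$ and $\varepsilon_0>0$ such that, for every $m$, one can construct in time $m^{O(1)}$ strictly increasing partial maps $\psi_1,\dots,\psi_d$ of $\{1,\dots,m\}$ with $|\bigcup_i\psi_i(S)|\ge(1+\varepsilon_0)|S|$ whenever $|S|\le m/2$.
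\end{enumerate}
\end{thm}

\section{A monotone subsequence based heuristic for Min$\Delta$STSP}

Put $m=\lceil\sqrt n/k\rceil$. The heuristic cuts the orders into sets small enough for the Erd\H os--Szekeres argument to fit them into $k$ stacks.

\begin{enumerate}
\item Compute tours $T^A,T^B$ for $d^A,d^B$ separately, by Christofides' algorithm~\cite{C}. Call a set of orders \emph{direct} if both tours visit it in the same order, and \emph{reverse} if they visit it in opposite orders.
\item Cut the orders into $m$ \emph{groups}, consecutive along $T^B$, of size at most $\lceil n/m\rceil$. Sort each group along $T^A$ and cut it into $m$ consecutive \emph{batches} of size at most $\lceil n/m^2\rceil\le k^2$.
\item From each batch, remove a largest direct set $k$ times in succession. The removed orders form the \emph{first part} of the batch, and the others form its \emph{second part}.
\item In city $A$, make two laps of $T^A$ for each group. Serve the first parts of its batches during the first lap, and the second parts during the second.
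\item In city $B$, follow $T^B$ once. On reaching a group, make $2m$ round trips along its portion of $T^B$. For $j\le m$, serve the first part of batch $j$ on the way out of trip $j$, and its second part on the way back of trip $m+j$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Step~(iii) computes longest increasing subsequences, so the running time is polynomial. A first part is a union of $k$ direct sets. A second part contains no direct set of size greater than $k$, since otherwise more than $k^2$ orders would have been removed. Classifying its orders by the size of the largest direct subset that ends with them splits it into at most $k$ reverse sets.

Hence every part is a union of $k$ chains for the two walks. Both walks serve the parts in the same order, so these chains concatenate into $k$ chains. By Property~\ref{walks}, we obtain a solution of value at most
\[
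2m\,d^A(T^A)+(4m+1)\,d^B(T^B)\le\tfrac32(4m+1)\,OPT\le\bigl(6\sqrt n/k+\tfrac{15}2\bigr)OPT .
\]

The ratio $3k/2$ is that of~\cite{AT}. Visiting the stacks of an optimal solution one after another gives a tour of length at most $k\,OPT$ for $d^A+d^B$, and one applies Christofides' algorithm to this distance. The final inequality follows by comparing $k$ with $2n^{1/4}$.
\end{proof}

\section{Hard linear systems with a monotone incidence graph}

A few stacks can only carry a few increasing matchings. To treat small $k$, we therefore need hard instances whose graph is $O(1)$-monotone. Call a CSP $Q$-monotone if the multigraph of occurrences of \emph{auxiliary} variables in constraints is $Q$-monotone. Inputs may be read freely.

The next proof uses low-degree extension and composition~\cite{AS,ALMSS,BGHSV}, and the replacement of a variable by an expander~\cite{PY}, whose monotone form appears in~\cite{DW}. We encode an assignment in a table so that it can be read from every translate of the table. This helps because translations are increasing maps.

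\begin{lemma}\label{mono}
Fix $a$ and $j\in\{0,1,2\}$. A CSP $\Phi$ of arity $a$ and size $N$ can be turned into an $O(1)$-monotone CSP $\Phi'$ of arity $O(1)$ with the same inputs, such that for all $z$,
\[
\unsat(\Phi|z)=0\Rightarrow\unsat(\Phi'|z)=0,\qquad \unsat(\Phi'|z)=\Omega(\unsat(\Phi|z)).
\]
The time $S_j(N)$ is $2^{O(N\log N)}$ for $j=0$, $2^{\operatorname{polylog}N}$ for $j=1$, and $N^{O(1)}$ for $j=2$.
\end{lemma}

\begin{proof}
\textbf{A common construction.} Suppose that we have integers $m,\sigma\ge1$ and, for each constraint $c$ of $\Phi$, an $O(1)$-monotone CSP $\Gamma_c$ of arity $O(1)$. The inputs of $\Gamma_c$ are inputs of $\Phi$ and entries $f(s)$ of an array indexed by $\{0,\dots,\sigma\}^m$. Suppose also that the following two conditions hold.
\begin{itemize}
\item[(C)] If $\unsat(\Phi|z)=0$, there is $f:\Z^m\to\{0,1\}$ such that $\unsat(\Gamma_c\,|\,z,f(u+\cdot))=0$ for all $c$ and all $u\in\Z^m$.
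\item[(S)] Every array $f$ determines an assignment $F$ of the auxiliary variables of $\Phi$ such that $\unsat(\Gamma_c\,|\,z,f)=\Omega(1)$ whenever $(z,F)$ violates $c$.
\end{itemize}
By taking copies with fresh auxiliary variables, we may assume that all $\Gamma_c$ have size between $S$ and $2S$, for some $S$. Let $O$ be the set of occurrences of array entries in the $\Gamma_c$, ordered by $c$ and then by constraint. Occurrence $o$ reads $f(s_o)$. Put $U=\{0,\dots,m\sigma-1\}^m$ and $V=\{0,\dots,(m+1)\sigma-1\}^m$, so that $|V|\le3|U|$.

The CSP $\Phi'$ has auxiliary variables $f_o(v)$ for $(o,v)\in O\times V$, and two kinds of constraints.
\begin{itemize}
\item For each $c$ and $u\in U$, it contains a copy of $\Gamma_c$ with fresh auxiliary variables, in which occurrence $o$ reads $f_o(u+s_o)$.
\item It contains all equalities $f_o(v)=f_{\psi_i(o)}(v)$, where the $\psi_i$ form a monotone expander on $O$.
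\end{itemize}
Order the constraints and the variables of the copies by ($c$, rank in $\Gamma_c$, $u$). After them, put the equalities ordered by $(i,o,v)$ and the variables $f_o(v)$ ordered by $(o,v)$. Each matching of the $\Gamma_c$, each argument position and each $\psi_i$ gives $O(1)$ increasing matchings. So $\Phi'$ is $O(1)$-monotone.

The first implication follows from (C), by setting $f_o=f$. Now consider an extension of $z$ that violates $e$ constraints of $\Phi'$, and let $f(v)$ be the majority of the values $f_o(v)$. By expansion, at most $e/\varepsilon_0$ variables $f_o(v)$ differ from $f(v)$. Each of them is read at most once in the copies. After correcting them, at most $(1+1/\varepsilon_0)e$ constraints of the copies are violated. By (S), applied to each $u$, this number is $\Omega(SN|U|\unsat(\Phi|z))$. As $\Phi'$ has size $O(SN|U|)$, the second assertion follows. It remains to supply the $\Gamma_c$.

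\medskip
\textbf{Case $j=0$.} Number the auxiliary variables from $1$ to $m\le aN$, and take $\sigma=1$. Let $\Gamma_c$ be $c$ with variable $i$ replaced by $f(e_i)+f(0)\bmod2$, where $e_i$ is the $i$th unit vector. Then (S) is immediate. If $F$ extends $z$ to a solution, then $f(v)=\sum_iF(i)v_i\bmod 2$ gives (C).

\medskip
\textbf{From $j$ to $j+1$.} We may assume that $N$ is large. Let $h=\lceil\log(aN)\rceil$, let $b$ be least with $h^b\ge aN$, put $\Delta=bh$, and take a prime $q\in(2\Delta,4\Delta)$. Give the auxiliary variables distinct points $p_i\in\{1\}\times\{0,\dots,h-1\}^b$. By interpolation and homogenization, every assignment $F$ has a homogeneous polynomial $g$ of degree $\Delta$ over $\F_q$ with $g(p_i)=F(i)$. For every $u$, the coefficient of $\xi^\Delta$ in $g(u+\xi p_i)$ is then $F(i)$.

Let $\chi$ be the indicator function of the nonzero squares of $\F_q$. Encode a univariate polynomial $P$ of degree at most $\Delta$ by the $q^2$ bits $\chi(P(\xi)+w)$, for $0\le\xi,w<q$. For $y\ne y'$, the Legendre symbols of $(y+w)(y'+w)$ sum to $-1$, so $\chi(y+w)\ne\chi(y'+w)$ for at least $(q-1)/2$ values of $w$. Distinct polynomials differ at $q/2$ points or more. Hence this code has relative distance at least $1/5$.

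For each $c$, build a circuit of size $q^{O(1)}$ that reads a word of $q^2$ bits for each argument of $c$. For an input of $\Phi$, the word must be constant, and its value is that constant. For an auxiliary variable, the word must encode a polynomial whose coefficient of $\xi^\Delta$ is $0$ or $1$, and its value is that coefficient. The values must satisfy $c$.

Apply Theorem~\ref{known}(ii) with $\varepsilon=1/(10a)$ to this circuit, and then case $j$ of the lemma. In the result, replace the word of an input by $q^2$ copies of that input. Replace the word of auxiliary variable $i$ by $(f(\xi p_i,w))_{0\le\xi,w<q}$. This defines $\Gamma_c$, with $m=b+2$ and $\sigma=qh$.

Condition (C) holds with $f(v,w)=\chi(g(v)+w)$. For (S), let $F(i)=1$ exactly when the word of $i$ is at relative distance less than $1/10$ from a codeword of value $1$. An accepted string at distance less than $1/(10a)$ from the string read would be at distance less than $1/10$ on every word. Its values would then be those of $(z,F)$. So no such string exists when $(z,F)$ violates $c$, and (S) follows.

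Finally, $|V|=(\log N)^{O(\log N/\log\log N)}=N^{O(1)}$. Thus $S_{j+1}(N)=(N\cdot S_j(\operatorname{polylog}N))^{O(1)}$, which gives the stated bounds.
\end{proof}

\begin{proposition}\label{lin}
For every $\eta>0$, there are a constant $Q$ and a polynomial-time reduction from 3SAT to linear systems over $\F_2$ with the following properties.
\begin{enumerate}
\item The variables form three classes, and every equation contains exactly one variable of each class.
\item The equation--variable incidence graph is $Q$-monotone.
\item If the formula is satisfiable, a fraction $1-\eta$ of the equations can be satisfied. Otherwise, at most $11/12$ of them can.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{known}(i), and then Lemma~\ref{mono} with $j=2$. Repeat arguments so that all constraints have equally many. We may assume that each constraint is satisfiable, since otherwise the formula is known to be unsatisfiable.

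Form the projection game on the occurrence graph, in which a constraint is labelled by a satisfying assignment and must agree with its variables. Its value is $1$ or $1-\Omega(1)$. The $r$th power of a $Q'$-monotone graph is $Q'^{\,r}$-monotone. So a constant power of this game is still $O(1)$-monotone, and we apply Theorem~\ref{known}(iv) to it.

Next, replace every variable $u$ by $u_1,u_2,u_3$, and every equation $u+v+w=b$ by
\[
u_1+v_2+w_3=b,\qquad v_1+w_2+u_3=b,\qquad w_1+u_2+v_3=b .
\]
Setting $u_i=u$ preserves the fraction of satisfied equations. Conversely, if all three equations hold, then setting $u=u_1+u_2+u_3$ for every $u$ satisfies the original one. This proves (i) and (iii).

Attach each equation to the left endpoint of its edge. Every vertex of the game now carries $O(1)$ equations and variables. Order them by vertex, with left vertices first. An incidence joins objects carried by the same vertex or by adjacent vertices. Classify it by the ranks of the two objects at their vertices and, if the vertices differ, by the matching that contains the edge. This gives $O(1)$ increasing matchings.
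\end{proof}

\section{A gap reduction to LineSTSP}

Let $\gamma$ be a primitive root modulo a prime $p$. We encode a label $g$ by visiting $\Z_p$ in the order $0,\gamma^g,2\gamma^g,\dots$ An affine map turns one such order into another, up to a cyclic shift, so a satisfied edge will need only four chains. Conversely, two orders that are near each other in a chain reveal a difference in $\Z_p$, whose discrete logarithm yields a label.

Two devices make this converse valid. We arrange many copies of the game in blocks, so that a typical edge cannot use more than a few stacks. We also make a stop at an element of $\Z_p$ about as expensive as a move between two elements, so that a tour gains little by following the order of the line.

\paragraph{Parameters.} Let $\kappa\le1$ be given by Theorem~\ref{known}(iii) for $\varepsilon=1/36$ and $s=4$. Fix an even $L$ with $(1+2/L)^2\le2^{\kappa/200}$, and use Proposition~\ref{lin} with $\eta=1/L$. The reduction receives a formula of size $N\ge2$ and integers $r,n,k$ such that
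\begin{equation}\label{range}
r\ge c,\qquad n\ge N^{cr},\qquad\min\{k,\sqrt n/k\}\ge2^{cr},
\end{equation}
where $c$ is a sufficiently large integer constant. Take a prime $p\in(L^{4r},2L^{4r})$, and put
\[
K=\lfloor2^{\kappa r/50}\rfloor,\qquad\mu=(1+2/L)^{2r},\qquad D=L^{2r}/2^r,\qquad Z=Dp^4 .
\]
All these numbers are $2^{O(r)}$, with constants independent of $c$. Since $c$ is large,
\begin{equation}\label{ineq}
K\ge2000,\qquad\mu\le\sqrt K,\qquad p\ge K^5,\qquad D/p\le2^{-\kappa r}\le K^{-50}.
\end{equation}

\paragraph{The game.} Label each variable by a bit, and each equation by $(g_1,g_2)\in\F_2^2$. An equation with right-hand side $b$ asks its variables of classes $1,2,3$ for the values $g_1$, $g_2$ and $g_1+g_2+b$. If the formula is unsatisfiable, this game has value at most $35/36$.

Let $(X,Y,E)$ be its $r$th power, without isolated vertices. It is $Q^r$-monotone and $|E|=N^{O(r)}$. Labels $g\in\F_2^{2r}$ and $\beta\in\F_2^r$ satisfy $e=(x,y)$ when
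\[
\ell_y(g)+b_e=\beta ,
\]
where $b_e\in\F_2^r$, and $\ell_y$ is a surjective linear map that depends on $y$ only. If the formula is unsatisfiable, the value is at most $2^{-\kappa r}$.

For an integer $h\ge0$, let $\bar h\in\F_2^{2r}$ list the parities of its $2r$ lowest digits in base $L^2$. Let $\Lambda_e$ be the set of integers $0\le\lambda<L^{4r}$ whose digits are all less than $L$ and which satisfy $\ell_y(\bar\lambda)=b_e$. It has $D$ elements $\lambda_e(0)<\dots<\lambda_e(D-1)$.

An \emph{$A$-site} is a pair $(w,u)$ with $0\le w<D$ and $u\in\Z_p$. A \emph{$B$-site} is an element of $\Z_p$. Residues are identified with their least nonnegative representatives. For an edge $e$ and a \emph{seed} $s=(s_0,s_1,s_2)\in\Z_D\times\Z_p^2$, we map $A$-sites to $B$-sites by
\[
f_{e,s}(w,u)=\gamma^{\lambda_e((w+s_0)\bmod D)}\,u+s_1w+s_2 .
\]
Since $D<p$, the following is immediate.

\begin{property}\label{pairs}
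Fix $e$ and distinct $A$-sites $(w,u),(w',u')$. Let $v,v'$ be their images for a uniformly random seed. If $w\ne w'$, then $(v,v')$ is uniform in $\Z_p^2$. If $w=w'$ and $u'-u=\gamma^g$, then $v'=v+\gamma^{g+\lambda}$, where $(v,\lambda)$ is uniform in $\Z_p\times\Lambda_e$.
\end{property}

\paragraph{The two lines.} A site occupies an interval of length $2p^2$. An \emph{$A$-fibre} is an interval of length $3Dp^3$, in which site $(w,u)$ starts at $3p^2(wp+u)$. A \emph{$B$-fibre} is an interval of length $3p^3$, in which site $v$ starts at $3p^2\pi(v)$. Here $\pi(v)=v^{-1}\bmod p$ for $v\neq0$, and $\pi(0)=0$.

A \emph{block} of line $A$ is the concatenation, in the order of $X$, of one $A$-fibre for each $x\in X$, dilated by the factor $\deg(x)$. A block of line $B$ is built in the same way from $Y$. Blocks have length at most $G=|E|Z$. Each line has its depot at $0$ and carries $R$ blocks, where $R$ is defined below. Block $\tau\in\{0,\dots,R-1\}$ starts at $2G\tau$, so distinct blocks are at distance at least $G$. We denote fibres by $(\tau,x)$ and $(\tau',y)$.

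\paragraph{The orders.} Partition $E$ into increasing matchings $E_1,\dots,E_M$ of size at most $4|E|/M$, as follows. If $k\ge8(2|E|Dp^2)^7$, use single edges. Otherwise, start from $M'\le Q^r$ nonempty increasing matchings, and cut them into $M\le2M'$ pieces of size at most $\lceil|E|/M'\rceil$.

Take a prime $q\in[MDp^2,2MDp^2]$, and number the pairs $(E_i,s)$ by distinct elements of $\F_q$. In both cases $k\ge8q^7$; in the second, this follows from $q=2^{O(r)}$ and~\eqref{range}. Let $R$ be the largest multiple of $q^7$ that is at most $k/8$, so that
\[
8R\le k\le16R .
\]
Give each index $\tau$ a tag $(z_\tau,\zeta_\tau)\in\F_q^6\times\F_q$, using every tag equally often. Put
\[
J(\tau,\tau')=\langle z_\tau,z_{\tau'}\rangle+\zeta_\tau+\zeta_{\tau'} .
\]

If $J(\tau,\tau')$ is the number of $(E_i,s)$ and $e=(x,y)\in E_i$, we call $(\tau,\tau',e)$ a \emph{bundle} with seed $s$. For each $A$-site $a$, the bundle contains a \emph{link} from site $a$ of fibre $(\tau,x)$ to site $f_{e,s}(a)$ of fibre $(\tau',y)$. A link consists of $p^3$ orders. Before dilation, their offsets in the two sites are
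\[
(i,\ i+pj),\qquad0\le j<p,\quad0\le i<p^2 .
\]
The orders of a link that share $j$ form a \emph{diagonal}. A bundle has $Dp$ links and $Z$ orders.

A pair of blocks holds at most $Z\max_i|E_i|$ orders, and
\begin{equation}\label{size}
k^2Z\max_i|E_i|\le n .
\end{equation}
Indeed, for single edges this follows from $\sqrt n/k\ge2^{cr}$, and otherwise the left-hand side is $N^{O(r)}$. We reach exactly $n$ orders by adding orders located at both depots. They can be served first in any chain, and we ignore them from now on.

\begin{claim}\label{gap}
\begin{enumerate}
\item The instance is built in time $n^{O(1)}$, and its coordinates are $n^{O(1)}$.
\item If the formula is satisfiable, then $OPT\le30\mu RG$.
\item If the formula is unsatisfiable, then $OPT>KRG/2000$.
\end{enumerate}
\end{claim}

\begin{proof}
\textbf{Claim (i).} The numbers $|E|,p,q,R,G$ are all $n^{O(1)}$. The primes and $\gamma$ can be found by exhaustive search.

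\medskip
\textbf{Claim (ii).} Take an assignment that satisfies a fraction $1-\eta$ of the equations. It gives a label $\beta_y$ to each $y\in Y$. Give each satisfied equation its correct label, and each other equation all four labels. Taking products yields lists $\mathcal L_x$ of average size at most $(1+3\eta)^r\le\mu$. Every edge $(x,y)$ is satisfied by $\beta_y$ and some $g\in\mathcal L_x$. We identify $g$ with the integer that has these bits as digits in base $L^2$.

Let $H_y$ be the set of integers $0\le h<L^{4r}$ whose digits are all less than $L+2$ and which satisfy $\ell_y(\bar h)=\beta_y$. Then $|H_y|=\mu D$, and $g+\Lambda_e\subseteq H_y$ whenever $(g,\beta_y)$ satisfies $e=(x,y)$.

A \emph{stop} at a site consists of $p$ round trips across it. One stop on each line serves a link as a single chain, with one diagonal on each outward trip. Both walks treat their fibres from left to right.
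\begin{itemize}
\item In fibre $(\tau,x)$, walk $A$ makes one \emph{run} for each $g\in\mathcal L_x$. The run stops at the sites $(w,i\gamma^g)$ in increasing order of $(w,i)$, where $0\le i<p$.
\item In fibre $(\tau',y)$, walk $B$ stops at the sites $i\gamma^h$ in increasing order of $(h,i)$, where $h\in H_y$ and $0\le i<p$.
\end{itemize}
Before dilation, a stop costs $4p^3$, and moving to the next one costs at most $6p^3$. Including the return to the left end of the fibre, a run costs at most $11Z$ and a $B$-fibre costs at most $11\mu Z$. All $x$ have the same degree, so a block costs at most $11\mu G$ on either line. Crossing a line and coming back adds at most $4RG$. The total is at most $30\mu RG$.

For a bundle $(\tau,\tau',e)$ with seed $s$, choose $g\in\mathcal L_x$ that satisfies $e$. Serve the link of site $(w,i\gamma^g)$ during run $g$ on line $A$. On line $B$, serve it at the stop $(h,i')$ given by
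\[
h=g+\lambda_e((w+s_0)\bmod D),\qquad i'=\bigl(i+(s_1w+s_2)\gamma^{-h}\bigr)\bmod p .
\]
Split the links into four classes, according to whether the shift of $w$ wraps around and whether the shift of $i$ does. On each class, $(w,i)\mapsto(h,i')$ is increasing. So a bundle is a union of four chains.

The bundles of one pair of blocks come in the same order on both lines, since their edges form an increasing matching. So do the pairs of blocks with a given difference $\tau-\tau'$. Hence $4(2R-1)\le k$ chains suffice, and Property~\ref{walks} applies.

\medskip
\textbf{Claim (iii).} Suppose that the formula is unsatisfiable and that some solution has value at most $CRG$, where $C=K/2000\ge1$. View each tour as a continuous motion along its line. The \emph{clock} of a fibre is the distance travelled so far inside it, divided by its dilation factor. From now on, distances inside a fibre are measured before dilation.

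A fibre is \emph{calm} if its clock never exceeds $KZ$. Cut every clock into \emph{periods} of duration $\theta=p^3/K^5$. A calm fibre has at most $2KZ/\theta=2K^6Dp$ periods. Let $\nu_P(a)$ be the clock time spent in site $a$ during period $P$.

\medskip
\emph{Step 1: at least half of the bundles are good.} Pick a bundle $(\tau,\tau',e)$ uniformly at random. Let $s$ be its seed, and write $e=(x,y)$ and $f=f_{e,s}$. With either argument fixed, $J$ takes every value $R/q$ times. Hence $(\tau,e,s)$ is uniform, and so is $(\tau',e,s)$. There are $|E|Dp^2R^2/q\ge|E|R^2/(2M)$ bundles, so each pair of blocks is picked with probability at most $8/R^2$.

Fibre $(\tau,x)$ is picked with probability $\deg(x)/(R|E|)$. Its expected final clock is therefore at most $CZ$, and the same holds for $(\tau',y)$.

Whenever a chain moves to another pair of blocks, one of the tours travels a distance of at least $G$. So a chain meets at most $CR+1\le2CR$ pairs of blocks. The expected number of chains that meet our bundle is thus at most $(8/R^2)\cdot k\cdot2CR\le256C$. By Markov's inequality, with probability at least $1-258C/K\ge3/4$, both fibres are calm and at most $K$ chains meet the bundle.

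Call two $B$-sites $v,v'$ \emph{close} if $|\pi(v)-\pi(v')|\le p/K^5$. Their distance is at least $p^2|\pi(v)-\pi(v')|$, so sites visited during the same period are close. For $d\ne0$ and any $d'$, the equation $\pi(v+d)-\pi(v)=d'$ has at most four solutions in $\Z_p$: apart from $0$ and $-d$, a solution satisfies $d'v(v+d)=-d$. By Property~\ref{pairs}, two distinct $A$-sites therefore have close images with probability at most $4(2p/K^5+1)/p\le12/K^5$ over the seed.

If $(\tau,x)$ is calm, put
\[
\Xi=\sum_P\ \sum_{a\ne a':\ f(a),f(a')\text{ close}}\nu_P(a)\,\nu_P(a'),
\]
where $P$ ranges over the periods of $(\tau,x)$. Otherwise put $\Xi=0$. In a calm fibre, $\sum_P(\sum_a\nu_P(a))^2\le\theta KZ$. Since $s$ is independent of $(\tau,e)$, we get $\Ex\,\Xi\le12\theta Z/K^4$.

Call a bundle \emph{good} if both its fibres are calm, at most $K$ chains meet it, and $\Xi\le48\theta Z/K^4$. By Markov's inequality again, at least half of the bundles are good.

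\medskip
\emph{Step 2: in a good bundle, many links are served in large portions.} Partition the orders of a good bundle into \emph{cells}, according to their chain, their period on line $A$ and their period on line $B$. Both periods are nondecreasing along a chain, so there are at most $4K^2Z/\theta$ cells.

A \emph{move} is a pair of consecutive orders of a cell. It is \emph{short} if both orders lie on the same diagonal of the same link. Any other move advances the sum of the two clocks by at least $p$. Indeed, distinct links have distinct $A$-sites, and a change of diagonal changes the difference of the two offsets by at least $p$. So there are at most $2K^2Z/p$ moves that are not short. By~\eqref{ineq}, the number of short moves is at least
\[
Z-4K^2Z/\theta-2K^2Z/p\ \ge\ Z/2 .
\]

Let $n_\Gamma(a)$ be the number of short moves of cell $\Gamma$ in the link of site $a$. On each line, a short move takes at least one unit of clock time inside its site. The moves of one chain are disjoint in time. Hence, if $\Gamma$ has periods $P$ and $P'$,
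\begin{equation}\label{time}
n_\Gamma(a)\le\nu_P(a)\le\theta,\qquad n_\Gamma(a)\le\nu_{P'}(f(a)).
\end{equation}
The bound $\nu_P(a)$ holds even for the sum of $n_\Gamma(a)$ over all cells of one chain with period $P$. Moreover, if $n_\Gamma(a)n_\Gamma(a')>0$, then $f(a)$ and $f(a')$ are close. Therefore
\[
\sum_\Gamma\sum_{a\ne a'}n_\Gamma(a)n_\Gamma(a')\le K\,\Xi\le\frac{48\,\theta Z}{K^3}\le\frac{\theta Z}{32K^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_\Gamma\Bigl(\sum_an_\Gamma(a)\Bigr)^2\ge\frac{(Z/2)^2}{4K^2Z/\theta}=\frac{\theta Z}{16K^2}.
\]
Subtracting gives $\sum_{\Gamma,a}n_\Gamma(a)^2\ge\theta Z/(32K^2)$. The terms with $n_\Gamma(a)<\theta/K^3$ contribute at most $\theta Z/K^3\le\theta Z/(64K^2)$. A single link contributes at most $\theta p^3$. So at least $Dp/(64K^2)$ sites $a$ have a cell $\Gamma(a)$ with
\[
n_{\Gamma(a)}(a)\ge\theta/K^3 .
\]
We call these sites \emph{selected}, and fix one such cell for each of them.

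\medskip
\emph{Step 3: short lists of pairs of sites.} Call a site \emph{heavy} in a period if the tour spends time at least $\theta/K^3$ in it during that period. A period has at most $K^3$ heavy sites. Group the periods of each fibre into \emph{epochs} of $K^{10}$ consecutive periods. A calm fibre has at most $2Dp/K^4+1\le3Dp/K^4$ epochs.

For a calm fibre, let $\Pi$ be the set of ordered pairs of sites that are each heavy in some period of a common epoch. For any other fibre, let $\Pi=\emptyset$. This set depends on the fibre only, and not on the bundle. Its size satisfies
\[
|\Pi|\le\frac{3Dp}{K^4}\,(K^{13})^2=K'Dp,\qquad\text{where }K'=3K^{22}.
\]
The \emph{score} $S$ of a bundle is the number of pairs $(a,a')\in\Pi(\tau,x)$ with $a\ne a'$ and $(f(a),f(a'))\in\Pi(\tau',y)$.

In a good bundle, classify each selected site $a$ by the chain and the two epochs of $\Gamma(a)$. Epochs are nondecreasing along a chain, so there are at most $6Dp/K^3\le Dp/(128K^2)$ classes. By~\eqref{time}, any two distinct sites of one class contribute to the score. A class of $j$ sites thus contributes at least $j-1$, and $S\ge Dp/(128K^2)$. For a random bundle, this gives
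\begin{equation}\label{low}
\Ex\,S\ge\frac{Dp}{256K^2}.
\end{equation}

\medskip
\emph{Step 4: the two blocks may be drawn independently.} We use the standard character sum bound for inner products. Let $\mathcal A,\mathcal B$ be sets of block indices, let $\tau,\tau'$ be independent and uniform, and let $\psi$ be a nontrivial additive character of $\F_q$. The matrix $(\psi(\langle z,z'\rangle))_{z,z'\in\F_q^6}$ is $q^3$ times a unitary matrix. Averaging first over the indices with given $z_\tau$ and $z_{\tau'}$, we obtain
\[
\bigl|\Ex\,[1_{\mathcal A}(\tau)\,1_{\mathcal B}(\tau')\,\psi(J(\tau,\tau'))]\bigr|\le q^{-3}.
\]
Expanding the indicator of $J=j$ into characters then yields
\[
\Pr[\tau\in\mathcal A,\ \tau'\in\mathcal B\mid J=j]\le\Pr[\tau\in\mathcal A]\Pr[\tau'\in\mathcal B]+q^{-2}.
\]

Given $(e,s)$, the blocks of a random bundle are uniform subject to one condition $J=j$. For each pair $(a,a')$, apply the inequality to the events $(a,a')\in\Pi(\tau,x)$ and $(f(a),f(a'))\in\Pi(\tau',y)$. There are at most $(Dp)^2\le q^2$ pairs. Hence
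\begin{equation}\label{mix}
\Ex\,S\le1+\Ex\,S',
\end{equation}
where $S'$ is the same count for independent uniform $\tau,\tau',e,s$.

\medskip
\emph{Step 5: decoding.} Fix $\tau$ and $\tau'$, and average over $e$ and $s$. By Property~\ref{pairs}, the pairs of $A$-sites with $w\ne w'$ contribute at most $(K'Dp)^2/p^2$ to the expectation of $S'$.

For $g\in\Z_{p-1}$, define $\alpha_x(g)$ so that $\Pi(\tau,x)$ has $K'Dp\,\alpha_x(g)$ pairs with $w=w'$ and $u'-u=\gamma^g$. Likewise, define $\alpha_y(h)$ so that $\Pi(\tau',y)$ has $K'Dp\,\alpha_y(h)$ pairs with $v'-v=\gamma^h$. Each of $\alpha_x,\alpha_y$ has total mass at most $1$. By Property~\ref{pairs}, the pairs with $w=w'$ contribute exactly $K'^2Dp\,\omega$, where
\[
\omega=\Ex_e\sum_{g}\sum_{\lambda\in\Lambda_e}\alpha_x(g)\,\alpha_y(g+\lambda).
\]

We bound $\omega$ by building a random labelling of the game. Independently, every $x$ draws $g$ with probability $\alpha_x(g)$, and every $y$ draws $h$ with probability $\alpha_y(h)$. Any missing mass is placed on $0$. Draw also one common uniform $\rho\in\Z_{p-1}$, and let $g_\rho,h_\rho$ be the residues of $g+\rho,h+\rho$ modulo $p-1$. Label $x$ by $\overline{g_\rho}$ and $y$ by $\ell_y(\overline{h_\rho})$.

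The elements of $\Lambda_e$ are distinct modulo $p-1$. So, with probability at least $\omega$, a random edge has $h\equiv g+\lambda$ for some $\lambda\in\Lambda_e$. Independently of this, $g_\rho$ is uniform. The probability that it is less than $L^{4r}$ and has all its digits less than $L^2-L$ is at least $(1-1/L)^{2r}/2\ge1/(2\mu)$. When both events occur, $h_\rho=g_\rho+\lambda$ without any carry. Then $\ell_y(\overline{h_\rho})=\ell_y(\overline{g_\rho})+b_e$, and the edge is satisfied.

The game has value at most $2^{-\kappa r}$, so $\omega\le2\mu2^{-\kappa r}$. Combining this with~\eqref{low}, \eqref{mix} and~\eqref{ineq},
\[
\frac{Dp}{256K^2}\le1+9K^{44}Dp\,\Bigl(\frac Dp+2\mu2^{-\kappa r}\Bigr)\le1+\frac{27Dp}{K^5}\le\frac{28Dp}{K^5}.
\]
This contradicts $K\ge2000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
The ratio between the two bounds of Claim~\ref{gap} is at least $\sqrt K/60000$. For $c$ large and $r\ge c$, this is at least $2^{r/c}$. So, under~\eqref{range}, an algorithm with ratio $2^{r/c}$ decides the formula in time $n^{O(1)}$. Put $t_0=2^{c^2}$ and $\delta=1/(2c^2)$. We may assume that $N$ is large.

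For (ii), take $r=\lfloor(\log t)/c\rfloor$ and $n=N^{cr}$. Then~\eqref{range} holds, $n$ is polynomial in $N$, and $2^{r/c}\ge t^\delta$.

For (iii), define $n$ and $r$ by
\[
\log n=\bigl\lceil(2c^2\log N)^{1/\varepsilon}\bigr\rceil,\qquad r=\min\bigl\{\lfloor(\log t(n))/c\rfloor,\ \lceil c\log^{1-\varepsilon}n\rceil\bigr\}.
\]
Then $r\ge c$, $2^{cr}\le t(n)$ and $cr\log N\le\log n$, so~\eqref{range} holds. Moreover, $n=2^{\operatorname{polylog}N}$ and $2^{r/c}\ge\min\{t(n)^\delta,2^{\log^{1-\varepsilon}n}\}$.
\end{proof}

\begin{remark}\label{rem}
Up to its constants, Theorem~\ref{main} also holds in the following two settings.

\emph{Distinct locations.} Multiply all coordinates by $4n^2$, and add $i$ to those of order $i$. The additions change the value of any solution by at most $4n^2$, so the gap loses only a constant factor.

\emph{Stacks of any capacity $h\ge\lceil n/k\rceil$.} By~\eqref{size}, the chains of Claim~\ref{gap}(ii) hold at most $n/k$ orders each, and the orders at the depots fit in the remaining room. So the lower bounds are unchanged. For the upper bound, rebalance the chains as in Walker's alias method~\cite{W}. While some stack exceeds $h$, move orders from it to a stack with fewer than $h$ orders, until the latter holds exactly $h$. Each stack receives orders at most once, and no order moves twice. Now run both walks twice, serving the unmoved orders first and the moved orders afterwards. This at most doubles the ratio.
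\end{remark}

\section{Conclusion}

For growing $k$, constant ratios for Min$\Delta$STSP begin at order $\sqrt n$ stacks unless $\mathbf P=\mathbf{NP}$, on two lines as in arbitrary metrics. Two questions remain: whether some ratio $n^{\Omega(1)}$ is $\mathbf{NP}$-hard, and whether the problem with two stacks has an approximation scheme in the Euclidean plane.

\end{document}
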